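# What Each Agent Pays for Learning: The Individual Regret of Fair Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair reinforcement learning (RL) is usually evaluated by the regret of a welfare function, which can be of order $\sqrt K$ after $K$ episodes. We ask instead how far each agent falls behind its own fair share. For episodic Markov decision processes (MDPs) with $S$ states, $A$ actions, horizon $H$ and at least three agents, we determine the best rate that any notion of fairness permits. Every welfare function forces individual regret $\Omega(H(SAH)^{1/4}K^{3/4})$, and $\alpha$-fairness attains this rate. Every Pareto-efficient fairness rule, whether or not it maximizes a welfare function, forces individual regret $\tilde\Omega(H(SAH)^{1/3}K^{2/3})$. We construct an efficient rule, arbitrarily close to $\alpha$-fairness, that attains this second rate. Both rates are tight up to logarithms for a fixed number of agents. In particular, no efficient notion of fair share can be delivered with regret $\mathrm{poly}(S,A,H)\sqrt K$.

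## 1 Introduction

A controller that serves several agents, such as a scheduler in a wireless network, must decide how much each of them should receive. Ju, Ghosh and Shroff [1] make this decision by maximizing the $\alpha$-fair welfare of the agents' value functions. They show that an unknown MDP can be learned with welfare regret of order $\sqrt K$.

An agent, however, receives its own reward. Welfare is flat near its maximum, so a policy can lose only $\delta^2$ in welfare while transferring $\delta$ from one agent to another. A welfare regret of $\sqrt K$ therefore leaves room for an agent to lose $K^{3/4}$ relative to the fair policy. This loss might come from the analysis, from the algorithm, or from the choice of fairness criterion. That leads to our question:

> *How quickly can a learner give every agent its fair share? Does any notion of fairness permit the usual $\sqrt K$ rate?*

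**Our Contributions:** Write $D=SAH$, and suppose there are at least three agents.

- **Every welfare function costs $K^{3/4}$.** Individual regret is $\Omega(HD^{1/4}K^{3/4})$ for every increasing welfare function, and for every rule that is independent of irrelevant alternatives (Theorem 1). We assume no concavity, continuity or symmetry.
- **Every efficient rule costs $K^{2/3}$.** Pareto efficiency alone forces $\tilde\Omega(HD^{1/3}K^{2/3})$ (Theorem 2). A variant shows that every learning algorithm is either inefficient or unpredictable at the scale $K^{2/3}$ (Theorem 3 and Corollary 4).
- **Both bounds are attained.** The $\alpha$-fair rule attains the first, so it is optimal among all welfare rules (Theorem 5). An arbitrarily small, instance-dependent change in the agents' weights attains the second (Theorem 6). The same change lowers the sample complexity from $\varepsilon^{-4}$ to $\varepsilon^{-2}$.

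## 2 Related Work

**Fairness in MDP/RL:** Regret bounds are known for $\alpha$-fair welfare [1], for Nash and max-min welfare in MDPs [2], and for Nash welfare in bandits [3, 4]. These works fix a welfare function and measure regret in that function. Combining [1] with strong concavity gives an individual bound that exceeds ours by a factor $(HS)^{1/4}$. It gives no lower bound.

**Individual regret:** The closest work is by Tossou et al. [5], who use essentially our notion of regret. For the egalitarian solution of a two-player repeated game, they prove the rate $\tilde\Theta(K^{2/3})$. Their hard instance exploits a discontinuity of that particular solution. Our lower bounds cover all rules at once, so the hard instance has to be located by a topological argument. Baek and Farias [6] study the different question of how groups should divide the cost of exploration.

**Bargaining and stable selection:** Independence of irrelevant alternatives is Nash's axiom [7]; see also [8]. The Steiner point is the classical Lipschitz selection from a convex set [9], but it is generally inefficient. Our efficient selection combines similar averaging, through the smoothing identity used in [10], with the idea of recursive regularization [11].

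**Multi-objective RL:** Our algorithms use a learner for changing reward weights, a problem studied in [12]; see [13] for recent sharp results on multiple rewards. We prove the version we need using ideas from [14, 15, 16], and claim no novelty for it. Choosing weights by a welfare gradient follows [17]. Our embedding of arms in an MDP follows [18].

## 3 Background: Fairness Rules

A *rule* $\phi$ selects a point $\phi(\mathcal C)\in\mathcal C$ from each polytope $\mathcal C\subset\mathbb R^N_{>0}$ of feasible payoff vectors. Vector inequalities are coordinatewise.

**Efficient rules:** A point of $\mathcal C$ is *efficient* if no point of $\mathcal C$ is strictly larger in every coordinate. A rule is efficient if it always selects such a point.

**Welfare rules:** A rule is a *welfare rule* if $\phi(\mathcal C)$ always maximizes a fixed function $W$ over $\mathcal C$, where $W$ strictly increases whenever all coordinates do. Ties may be broken arbitrarily. Welfare rules are efficient.

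**Consistent rules:** A rule is *consistent*, or independent of irrelevant alternatives, if $\phi(\mathcal C)\in\mathcal C'\subseteq\mathcal C$ implies $\phi(\mathcal C')=\phi(\mathcal C)$.

**$(p,\alpha)$-proportional fairness** [19]: For positive $p_i$ and $\alpha$, a point $x\in\mathcal C$ has this property if
$$\sum_i p_i\,\frac{v_i-x_i}{x_i^\alpha}\le0\quad\text{for all }v\in\mathcal C .$$
Equal weights give the $\alpha$-fair rule $\phi^\alpha$. It maximizes $F_\alpha(v)=\sum_i v_i^{1-\alpha}/(1-\alpha)$, read as $\sum_i\log v_i$ when $\alpha=1$.

## 4 System Model

### 4.1 Value functions and fair shares

We use the model of [1]. An episodic MDP has $N$ agents, a fixed initial state $s_1$, and unknown step-dependent transitions and rewards. The controller observes every agent's reward along its trajectory. Rewards lie in $[\mu,1]$, where $0<\mu\le1/2$; in the notation of [1], $\mu=\epsilon/H$.

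Let $v^\pi\in[\mu,1]^N$ be the vector of the agents' expected returns under $\pi$, divided by $H$. Policies may be randomized or mixed, so the *value set* $\mathcal C=\{v^\pi\}$ is a polytope. The fair share of agent $i$ is $\phi_i=\phi(\mathcal C)_i$.

### 4.2 Performance evaluation

If the controller plays $\pi_1,\dots,\pi_K$, its *individual regret* is
$$\mathsf{IReg}(K)=H\max_{i}\Big[\sum_{k=1}^K\big(\phi_i-v_i^{\pi_k}\big)\Big]_+ .$$
An agent's losses in one episode may thus be repaid in another. Let $\mathfrak R(\phi)$ be the infimum over algorithms of the supremum over MDPs of $\mathbb E\,\mathsf{IReg}(K)$, for given $N,S,A,H,K,\mu$.

The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the Euclidean norm, and $\Delta$ is the probability simplex.

## 5 Lower Bounds

Throughout this section,
$$N\ge3,\qquad S\ge6,\qquad A\ge2,\qquad H\ge4\log_2S,\qquad K\ge\max\{D,C\}.$$
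The rule may depend on all of these parameters, including $K$.

**Theorem 1.** *Every welfare rule and every consistent rule satisfies*
$$\mathfrak R(\phi)\ge cHD^{1/4}K^{3/4}.$$
*For utilitarian or max-min welfare, with any tie-breaking, $\mathfrak R(\phi)\ge cHK$.*

The last statement is compatible with the max-min guarantee of [1]. That guarantee gives each agent the optimal *minimum* value, which can be far below its value under the max-min policy.

**Theorem 2.** *If $D\ge C\ln K$, every efficient rule satisfies*
$$\mathfrak R(\phi)\ge cH(D/\ln K)^{1/3}K^{2/3}.$$

Taking $D$ of order $\ln K$ excludes every bound of the form $\mathrm{poly}(S,A,H)K^\beta$ with $\beta<2/3$.

A rule sees only the value set. More generally, a *benchmark* assigns to each MDP any point of its value set, and may use the whole description of the MDP. We define $\mathfrak R$ for benchmarks in the same way.

**Theorem 3.** *If $D\ge CK^{1/6}$, every efficient benchmark satisfies $\mathfrak R(\phi)\ge cHK^{2/3}$.*

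**Corollary 4.** *Let $D\ge CK^{1/6}$, fix any algorithm, and put $X=H\sum_kv^{\pi_k}$. On some MDP, one of the following holds.*

1. *Some $X_i$ has standard deviation at least $cHK^{2/3}$.*
2. *Over $K$ episodes, a fixed policy gives every agent $i$ at least $\mathbb EX_i$, and gives some agent at least $cHK^{2/3}$ more.*

For comparison, when $D\asymp K^{1/6}$, the minimax regret for a single reward is $\tilde\Theta(HK^{7/12})$.

### 5.1 Proof outline

Move a thin value set along a planar curve, keeping it tangent to the curve. Low regret forces the fair share to stay almost still whenever it is near the center of the set. So once the share is behind the center, it can never overtake it. Now let the curve make a U-turn and return to its starting point with the opposite heading. The value set is the same as before, but "behind" and "ahead" have been exchanged. This is a contradiction.

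For Theorem 1, the set is a short segment, and consistency keeps the share still. For Theorem 2, the set is a polygon inscribed in a parabola. Its distant vertices are costly to sample, so a learner with low regret cannot notice that they have moved. Full proofs are in Appendices A and B.

## 6 Algorithms

Here $\tilde O$ hides logarithms, polynomial factors in $N$, and constants depending on $\alpha$, $\mu$ and the tolerance $\rho$ below. Both algorithms call the *weighted learner* of Lemma 11. Given $w_k\in\Delta$, it plays a policy that nearly attains $U(w_k)$, where
$$U(w)=\max_{v\in\mathcal C}\langle w,v\rangle .$$
Let $Y_k$ be the observed return vector in episode $k$, divided by $H$.

### 6.1 The $\alpha$-fair rule

**Algorithm 1.** In episode $k$, call the weighted learner with $w_k\propto\nabla F_\alpha(\bar Y_{k-1})$. Here $\bar Y_k$ is the average of $Y_1,\dots,Y_k$, and $\bar Y_0=\mathbf 1$.

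**Theorem 5.** *For $\alpha>0$ and $K\ge H^4S^4A$, Algorithm 1 has $\mathbb E\,\mathsf{IReg}(K)=\tilde O(HD^{1/4}K^{3/4})$ with respect to $\phi^\alpha$.*

### 6.2 A stabilized $\alpha$-fair rule

Fix $0<\rho\le1/2$ and put $\Lambda=3N\mu^{-\alpha}$. For any bounded function $U$ on $\Delta$, define the convex function
$$f_U(x)=-F_\alpha(x)+\Lambda\sup_{w\in\Delta}\big[\langle w,x\rangle-U(w)\big]_+$$
on $[\mu,1]^N$, with value $+\infty$ elsewhere. Write $\operatorname{prox}_{\tau f}(x)=\arg\min_y\{f(y)+\|y-x\|^2/(2\tau)\}$. Starting from $x_0=\mathbf 1$, set
$$x_{j+1}=\mathbb E_\xi\operatorname{prox}_{\tau_jf_U}(x_j+r_j\xi),\qquad \tau_j=\frac{2^{1-j}\sqrt N}{\rho},\qquad r_j=\frac{\rho\tau_j}{8(j+1)^2},\tag{1}$$
where $\xi$ is uniform in the unit ball. Let $x(U)=\lim_jx_j$. The *stabilized rule* is $\phi^{\alpha,\rho}(\mathcal C)=x(U)$ with $U(w)=\max_{v\in\mathcal C}\langle w,v\rangle$. It does not depend on $K$ and treats the agents symmetrically.

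**Algorithm 2.**

1. For $n=\lceil D^{1/3}K^{2/3}\rceil$ episodes, call the weighted learner with the weight whose error certificate is largest.
2. Let $\hat U$ be its estimate from the episode in which this largest certificate was smallest. Put $\hat\phi=x(\hat U)$.
3. Restart the learner. In the remaining episodes, choose $w_k$ by exponential weights over the agents, with loss vectors $Y_k-\hat\phi$.

**Theorem 6.** *For every value set, $\phi^{\alpha,\rho}(\mathcal C)$ is $(p,\alpha)$-proportionally fair for some $p\in[1-\rho,1+\rho]^N$. In particular, it is Pareto optimal. It lies within distance $\rho/\alpha$ of $\phi^\alpha(\mathcal C)$. For $K\ge H^4S^4A$, Algorithm 2 has $\mathbb E\,\mathsf{IReg}(K)=\tilde O(HD^{1/3}K^{2/3})$ with respect to $\phi^{\alpha,\rho}$.*

The reason is that each step of (1) is nonexpansive in $x_j$ and Lipschitz in $U$. Errors at different scales therefore add rather than multiply.

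**From regret to PAC guarantee:** Suppose that only a final policy $\hat\pi$ is evaluated, and we require $\mathbb E\max_i[\phi_i-v_i^{\hat\pi}]_+\le\varepsilon$.

**Corollary 7.** *Let $N,S,A,H$ be as in Section 5 and let $\varepsilon$ be sufficiently small. Every welfare or consistent rule requires $\Omega(D/\varepsilon^4)$ episodes. For $\phi^\alpha$, $\tilde O(D/\varepsilon^4)$ episodes suffice. For $\phi^{\alpha,\rho}$, $\tilde O(D/\varepsilon^2)$ suffice.*

The proofs are in Appendix C.

## 7 Conclusion and Future Work

The best exponent for individual regret is $3/4$ among welfare rules and $2/3$ among efficient rules. Several questions remain. Our lower bounds need three agents. Theorem 2 does not cover a fixed MDP size as $K\to\infty$. We have also not optimized the dependence on $N$ or the running time, which is exponential in $N$.

# Supplemental Material

## A Useful Lemmas

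### A.1 The hard instances

Let $d=\lfloor\log_2(S-4)\rfloor-1$. The MDP has a waiting state $s_1$, a binary tree of depth $d$, and absorbing states $\omega_0,\dots,\omega_3$. Any other states are unreachable.

The controller must leave $s_1$ for the root during the first $\lfloor H/4\rfloor$ steps. It then descends deterministically to a leaf of its choice and takes an action there. An *arm* is a triple (leaving time, leaf, action). The number of arms is $M=\lfloor H/4\rfloor2^dA$, and $\max\{4,D/96\}\le M\le D$.

An *instance* $\mathbf a=(a_e)$ assigns to each arm $e$ a point in the unit ball of $\mathbb R^3$. Arm $e$ leads to $\omega_i$ with probability $1/4+a_{e,i}/16$ for $i=1,2,3$, and otherwise to $\omega_0$. Absorption occurs by step $\lfloor H/2\rfloor+1$. All rewards equal $1/2$, with one exception: in each of the last $\lceil H/2\rceil$ steps, agent $i$ receives an extra $H/(4\lceil H/2\rceil)$ in state $\omega_{\min(i,3)}$.

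Arm $e$ gives agent $i$ the normalized value $9/16+a_{e,\min(i,3)}/64$. We therefore identify the value set with $\operatorname{conv}\{a_e\}\subset\mathbb R^3$. This identification preserves efficiency, consistency and being a welfare rule.

All four outcome probabilities exceed $1/8$. Bounding KL by $\chi^2$, the divergence between arms with vectors $a$ and $b$ is at most $\|a-b\|^2/8$.

Let $\lambda_e$ be the average over $k$ of the probability that $\pi_k$ selects $e$. It is a function of the policies played and does not otherwise depend on the instance. In Appendices A and B, we assume that $\varepsilon\ge K^{-1/2}$ and that some algorithm satisfies
$$\mathbb E_{\mathbf a}\max_i\Big[\phi(\mathbf a)_i-\sum_e\lambda_ea_{e,i}\Big]_+\le\varepsilon\quad\text{for every instance }\mathbf a.\tag{2}$$
A contradiction proves $\mathfrak R(\phi)\ge HK\varepsilon/64$.

### A.2 Low regret forces stability

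**Lemma 8.** *Suppose $\sum_e\mathbb E_{\mathbf a}[\lambda_e]\,\|a_e-b_e\|^2\le1/K$. Then there are points $\bar a,\bar b$ in the value sets of $\mathbf a,\mathbf b$ such that*
$$\bar a\ge\phi(\mathbf a)-5\varepsilon\mathbf 1,\qquad\bar b\ge\phi(\mathbf b)-5\varepsilon\mathbf 1,\qquad\|\bar a-\bar b\|\le5\varepsilon .$$

*Proof.* Take $\bar a=\sum_e\lambda_ea_e$ and $\bar b=\sum_e\lambda_eb_e$. By the chain rule, the KL divergence between the two laws of the interaction is at most $1/8$. Their total variation distance is thus at most $1/4$. Jensen's inequality gives $\mathbb E_{\mathbf a}\|\bar a-\bar b\|\le K^{-1/2}\le\varepsilon$. By (2) and Markov's inequality, the three claims fail under $\mathbf a$ with probabilities at most $1/5$, $1/5+1/4$ and $1/5$. These sum to less than one. ∎

A *gap function* for $\mathbf a$ is a function $g(a)=\beta-\langle w,a\rangle$, with $w\ge0$ and $\|w\|_1\le1$, that is nonnegative on the value set and has $g(\phi(\mathbf a))\le\varepsilon$. The zero function is always one. By (2), every gap function satisfies
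$$\sum_e\mathbb E_{\mathbf a}[\lambda_e]\,\big(g(a_e)+\varepsilon\big)\le3\varepsilon .\tag{3}$$

Call $x\in P$ *firm* if it maximizes $\langle w,\cdot\rangle$ over $P$ for some $w\in\Delta$ with all $w_i\ge1/4$. For firm $x$ and $t\ge0$,
$$y\in P,\quad y\ge x-t\mathbf 1\quad\Longrightarrow\quad\|y-x\|\le6t .\tag{4}$$
Indeed, $y-x+t\mathbf 1$ is nonnegative and has inner product at most $t$ with $w$, so its $\ell_1$ norm is at most $4t$.

The *top point* above $y\in P$ is $y+t\mathbf 1$, for the largest $t$ that keeps it in $P$. Call $P$ *regular* if all its top points are firm. Every efficient point is a top point.

**Lemma 9.** *Let $\phi$ be a rule. Let $P,Q$ be polytopes in the unit ball, each with at most $m\le M/2$ vertices, and let $R=\operatorname{conv}(P\cup Q)$. Suppose $P$ is regular, $\phi(P)$ and $\phi(R)$ are efficient, and $g$ is a gap function for $P$. Suppose that for every vertex $b$ of $Q$ there is $a\in P$ with*
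$$\|a-b\|^2\le\kappa\,\big(g(a)+\varepsilon\big),\qquad\kappa=\min\Big\{\varepsilon,\frac M{9mK\varepsilon}\Big\}.\tag{5}$$
*Then $\|\phi(R)-\phi(P)\|\le C_0\varepsilon$, where $C_0=615$. If the hypotheses also hold with $P$ and $Q$ exchanged, then $\|\phi(P)-\phi(Q)\|\le2C_0\varepsilon$.*

*Proof.* Let $(a_j,b_j)$ be the pairs in (5). Build $\mathbf a$ with $q=\lfloor M/m\rfloor-1\ge M/(3m)$ copies of each $a_j$. Fill the remaining arms with vertices of $P$, using each at least once. For each $j$, let $e_j$ be the copy of $a_j$ with the smallest $\mathbb E_{\mathbf a}\lambda_e$. Obtain $\mathbf b$ by changing each arm $e_j$ to $b_j$. The two value sets are $P$ and $R$. By (3),
$$\sum_j\mathbb E_{\mathbf a}[\lambda_{e_j}]\,\|a_j-b_j\|^2\le3\kappa\varepsilon/q\le1/K .$$
Put $x=\phi(P)$ and $z=\phi(R)$. Lemma 8 and (4) give $z\le x+40\varepsilon\mathbf 1$.

Write $z$ as a convex combination of a point of $P$ and the $b_j$. Replacing each $b_j$ by $a_j$ gives a point $p\in P$. By convexity and (5), the distance $\ell=\|z-p\|$ satisfies
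$$\ell^2\le\kappa\,(g(p)+\varepsilon)\le\varepsilon\,(2\varepsilon+\|p-x\|).$$

Since $z$ is efficient, it maximizes some $w\in\Delta$ over $R\supseteq P$. Hence the top point $p^+=p+t\mathbf 1$ of $P$ has $t\le\langle w,z-p\rangle\le\ell$. It follows that $x\ge p^+-(40\varepsilon+2\ell)\mathbf 1$. Applying (4) at $p^+$ gives $\|p-x\|\le240\varepsilon+14\ell$. Together with the last display, this yields $\ell\le25\varepsilon$ and $\|z-x\|\le615\varepsilon$. ∎

### A.3 The U-turn

**Lemma 10.** *Let $0<\eta\le L/2$, and let $f:[0,L]\to\mathbb R$ satisfy the following.*

*(a) For some $\delta>0$, $|f(s')-f(s)|\le\eta$ whenever $|s'-s|\le\delta$.*

*(b) $f(s')\le f(s)-(s'-s)+\eta$ whenever $0<s'-s\le2\eta$ and $|f(s)|,|f(s')|\le2\eta$.*

*If $f(0)\le0$, then $f(L)<0$.*

*Proof.* Divide $[0,L]$ into equal intervals whose length lies in $(\eta,2\eta]$. It suffices to rule out $f(s)\le0\le f(s')$ on one such interval $[s,s']$. If $f(s)\ge-\eta$ and $f(s')\le\eta$, then (b) gives $f(s')<f(s)$, a contradiction.

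Otherwise, take a grid on $[s,s']$ of mesh at most $\delta$. If $f(s)<-\eta$, let $t$ be the last grid point with $f<-\eta$, and $t'$ the first later one with $f\ge0$. If instead $f(s')>\eta$, let $t$ be the last grid point with $f\le0$, and $t'$ the first later one with $f>\eta$. In both cases (a) gives $|f(t)|,|f(t')|\le2\eta$, while $f(t')>f(t)+\eta$. This contradicts (b). ∎

### A.4 Points on a parabola

Call the plane $\mathbf 1^\perp\subset\mathbb R^3$ *horizontal*. For horizontal $y$ with $\|y\|\le1/50$, put
$$\Gamma(y)=y-\|y\|^2\mathbf 1,\qquad g_y(a)=\|y\|^2-\langle\mathbf 1/3+2y,\,a\rangle .$$
Then $\Gamma$ is $2$-Lipschitz and $g_y(\Gamma(y'))=\|y-y'\|^2$.

Let $y_1,\dots,y_m$ lie in this order on a line. The top points of $\operatorname{conv}\{\Gamma(y_j)\}$ form the chain of edges between consecutive $\Gamma(y_j)$. For $w=\mathbf 1/3+y_j+y_{j+1}$,
$$\langle w,\Gamma(y)\rangle=\langle y_j,y_{j+1}\rangle-\langle y-y_j,\,y-y_{j+1}\rangle .$$
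So the $j$-th edge maximizes $w$, whose entries exceed $1/4$. The polytope is therefore regular.

## B Proofs of the Lower Bounds

In this appendix, $O(\cdot)$ hides absolute constants and $\varepsilon$ is below a small absolute constant.

### B.1 The argument shared by Theorems 1 and 2

Draw the curve $t\mapsto(\sin t,\sin^2t\cos t)/100$, $t\in[0,\pi]$, in the horizontal plane. Its velocity never vanishes. Let $\gamma:[0,L]\to\mathbf 1^\perp$ be its arc-length parametrization and $u=\dot\gamma$. Then $\|\gamma\|\le1/100$, $\gamma(0)=\gamma(L)=0$ and $u(L)=-u(0)$. With $\sigma=s'-s$, Taylor's theorem gives
$$\gamma(s')+tu(s')=\gamma(s)+(t+\sigma)u(s)+O(\sigma^2+|t\sigma|).\tag{6}$$

We will define polytopes $P_s$ whose horizontal projections lie on the tangent line at $\gamma(s)$. Each depends only on $\gamma(s)$ and the unoriented tangent line, so $P_L=P_0$. Put
$$x_s=\phi(P_s),\qquad f(s)=\langle x_s-\gamma(s),u(s)\rangle,\qquad\eta=11C_0\varepsilon .$$
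Then $f(L)=-f(0)$. Replacing $\gamma$ by $-\gamma$ if necessary, we may assume $f(0)\le0$.

It suffices to prove
$$\|x_s-x_{s'}\|\le10C_0\varepsilon\tag{7}$$
in two cases:

- **(a′)** $|\sigma|$ is sufficiently small, uniformly in $s$.
- **(b′)** $0<\sigma\le2\eta$ and $|f(s)|,|f(s')|\le2\eta$.

Indeed, $\langle x_s-\gamma(s'),u(s')\rangle=f(s)-\sigma+O(\sigma^2)$. Hence (7) gives $|f(s')-f(s)+\sigma|\le10C_0\varepsilon+O(\sigma^2)$. Lemma 10 then yields $f(L)<0$, contradicting $f(L)=-f(0)\ge0$.

### B.2 Proof of Theorem 1

Horizontal segments are regular, and every point of a horizontal polytope is efficient. Apply Lemma 9 with $g=0$ and $m=2$. It shows that two horizontal segments have selections within $2C_0\varepsilon$ whenever their corresponding endpoints $a,b$ satisfy
$$\|a-b\|^2\le\min\{\varepsilon^2,\ M/(18K)\}.\tag{8}$$
For a welfare rule, the same holds for any two regular segments.

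**Ties.** Suppose $p\ne p'$ both maximize $W$ on a horizontal segment inside the ball of radius $1/2$. For small $\zeta>0$, the segments
$$[p+\zeta\mathbf 1,\ p'-3\zeta\mathbf 1]\quad\text{and}\quad[p-3\zeta\mathbf 1,\ p'+\zeta\mathbf 1]$$
are regular and satisfy (8). On each, the raised endpoint has welfare greater than $W(p)$, while points on or below the horizontal plane have welfare at most $W(p)$. Their selections therefore project into the first and last quarters of $[p,p']$, respectively. Hence
$$\|p-p'\|\le4C_0\varepsilon .\tag{9}$$

Utilitarian and max-min welfare are both constant on the segment from $(0,0.2,-0.2)$ to $(0.2,0,-0.2)$. For them, (9) fails when $\varepsilon$ is a small constant. This proves the linear bound.

**The general bound.** Take $\varepsilon=c(M/K)^{1/4}$, which exceeds $K^{-1/2}$ for $K\ge C$. Let $P_s=\{\gamma(s)+tu(s):|t|\le4\eta\}$. Case (a′) follows from (8). In case (b′), consider
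$$I=\{\gamma(s)+tu(s):-2\eta\le t\le2\eta+\sigma\},\qquad I'=\{\gamma(s')+tu(s'):-2\eta-\sigma\le t\le2\eta\}.$$
By (6), their corresponding endpoints are $O(\varepsilon^2)$ apart. For small $c$ they satisfy (8), so $\|\phi(I)-\phi(I')\|\le2C_0\varepsilon$.

We have $x_s\in I\subseteq P_s$. A consistent rule therefore has $\phi(I)=x_s$. For a welfare rule, both points maximize $W$ on $I$, so (9) gives $\|\phi(I)-x_s\|\le4C_0\varepsilon$. The same holds for $I'$ and $x_{s'}$. This proves (7). ∎

### B.3 Proof of Theorem 2

Take $\varepsilon=c\,(M/(K\ln K))^{1/3}$. If $C$ is large relative to $c$, then $\varepsilon\ge K^{-1/3}$. Choose $J$ so that $r=2^{-J}/100$ lies in $(\sqrt\varepsilon/2,\sqrt\varepsilon]$. Define
$$T=\{0\}\cup\{\pm2^{-j}/100:0\le j\le J\},\qquad P_s=\operatorname{conv}\{\Gamma(\gamma(s)+tu(s)):t\in T\}.$$
These polytopes are regular and have $m=2J+3\le\ln K\le M/2$ vertices. Case (a′) follows from Lemma 9 with $g=0$.

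Now suppose $|\sigma|,|f(s)|\le2\eta$, and note that $2\eta\le r/2$. The point $x_s$ lies on an edge joining the parameters $0$ and $\pm r$. Thus $g=g_{\gamma(s)}$ has $g(x_s)\le r^2\le\varepsilon$, and it is a gap function for $P_s$.

Consider a vertex $b=\Gamma(\gamma(s')+tu(s'))$ of $P_{s'}$. Let $t^*$ be $t+\sigma$ clipped to $[-1/100,1/100]$. Clipping occurs only when $|t|=1/100$, so it changes the parameter by at most $100|t\sigma|$.

Let $a$ be the top point of $P_s$ that projects to $\gamma(s)+t^*u(s)$. It lies on an edge with one end at parameter $t$ and with parameter length at most $|t|+r$. Therefore
$$a=\Gamma(\gamma(s)+t^*u(s))-\nu\mathbf 1,\qquad0\le\nu\le|\sigma|(|t|+r).$$
By (6), $\|a-b\|=O(\varepsilon(|t|+r))$. Also $g(a)=(t^*)^2+\nu$, so
$$(|t|+r)^2\le(|t^*|+2r)^2\le8\,(g(a)+\varepsilon).$$
Hence $\|a-b\|^2\le O(\varepsilon^2)\,(g(a)+\varepsilon)$.

Since $\kappa\ge\min\{\varepsilon,\varepsilon^2/(9c^3)\}$, condition (5) holds for small $c$. In case (b′), the same argument applies with $s$ and $s'$ exchanged. Lemma 9 gives (7). ∎

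### B.4 Proof of Theorem 3

Take $\varepsilon=cK^{-1/3}$ and $\theta=C_1\varepsilon$. We choose $C_1$ large, then $c$ small, then $C$ large.

In every instance below, each arm is either *active*, with vector $\Gamma(y_e)$, or strictly smaller in all coordinates than an active arm. The active positions $y_e$ are collinear. By Section A.4, $\phi(\mathbf a)$ lies on the chain of active arms and is firm. Call its horizontal projection $y$ the *pivot*. If the active positions adjacent to $y$ are within $\sqrt\varepsilon$ of it, then $g_y$ is a gap function.

By (3), Lemma 8 and (4), changing $\mathbf a$ to $\mathbf b$ moves the pivot by at most $65\varepsilon$, provided some gap function $g$ satisfies
$$\|a_e-b_e\|^2\le\frac{g(a_e)+\varepsilon}{3K\varepsilon}=\frac{\varepsilon^2}{3c^3}\,\big(g(a_e)+\varepsilon\big)\quad\text{for all }e .$$
This covers three kinds of moves, the last two whenever $g_y$ is a gap function:

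1. any sufficiently small change;
2. a rotation of the active positions about the pivot by an angle of at most $\theta$;
3. a displacement by at most $\theta$ of arms with $g_y\ge10^{-7}$.

Take two horizontal segments of length $1/500$, called *needles*, centered at opposite points at distance $1/100$ from the origin. Assign to each needle two sets of $\lfloor M/4\rfloor$ arms, with all four sets disjoint. Space each set evenly along its whole needle. Since $M\ge CK^{1/6}/96$, the spacing is at most $\sqrt\varepsilon$. For $j=1,2$, let $\mathbf a^j$ be the instance in which the arms of needle $j$ are active and all others have vector $-\mathbf 1/4$.

**Centering.** In $\mathbf a^j$, rotate the needle continuously by $\pi$ about its center. Slide the first set of arms along it to their original positions, and then the second set. Consecutive active positions remain within $\sqrt\varepsilon$ throughout.

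We end at the original instance with the needle's orientation reversed, so the signed coordinate of the pivot has been negated. By moves of type 1, at some moment the pivot is within $O(\varepsilon)$ of the center. Replace $\mathbf a^j$ by the instance at that moment.

The next two stages use $O(1/\theta)$ moves. Each pivot therefore drifts by $O(1/C_1)$ in total, both in the plane and along its needle. By induction it stays in the middle half of its needle, so $g_y$ remains a gap function. The two pivots also stay at least $1/100$ apart, and all positions stay in the disc of radius $1/50$.

**Aligning.** Let $\ell$ be the line through the pivots of $\mathbf a^1$ and $\mathbf a^2$. Rotate each needle about its pivot toward $\ell$, by the angle $\theta$ or until it lies on $\ell$, whichever comes first. Stop if both needles now lie on $\ell$. Otherwise, recompute $\ell$ and repeat.

Each recomputation turns $\ell$ by $O(\varepsilon)\le\theta/2$. So the larger of the two angles falls by at least $\theta/2$ in every round but the last. After $O(1/\theta)$ rounds the needles are collinear.

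**Merging.** Let $\mathbf a^*$ be the instance with both needles active in their present positions. Starting from $\mathbf a^1$, move the arms of needle 2 linearly from $-\mathbf 1/4$ to $\Gamma(y_{\rm end})$, where $y_{\rm end}$ is the end of needle 1 facing needle 2. Then slide them along the parabola to their positions in $\mathbf a^*$.

These arms always have $g_y\ge(1/2000)^2$, so $O(1/\theta)$ moves of type 3 suffice. The pivot of $\mathbf a^*$ therefore lies in needle 1. Starting from $\mathbf a^2$ shows that it lies in needle 2. The needles are disjoint, a contradiction. ∎

**Proof of Corollary 4.** For each MDP, let $\phi$ be a Pareto-optimal point with $\phi\ge\mathbb EX/(HK)$. This is an efficient benchmark. In the hard instances, all agents $i\ge3$ are identical, so
$$\mathbb E\,\mathsf{IReg}(K)\le\max_i\big(HK\phi_i-\mathbb EX_i\big)+\sum_{i=1}^3\sqrt{\operatorname{Var}X_i}.$$
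By the proof of Theorem 3, the left side is at least $cHK^{2/3}$ on one of these instances. ∎

## C Proofs of the Upper Bounds

### C.1 The weighted learner

**Lemma 11.** *For each $n\le K$ there is an $n$-episode algorithm with the following properties. Before episode $k$, it forms an estimate $\hat U_k$ and a certificate $G_k$. Both are functions on $\Delta$ taking finitely many values. It then receives any history-dependent $w_k\in\Delta$ and plays $\pi_k$. With probability at least $1-1/K$, for all $k$ and $w$,*
$$|\hat U_k(w)-U(w)|\le G_k(w),\qquad U(w_k)-\langle w_k,v^{\pi_k}\rangle\le3G_k(w_k).$$
*Moreover, $\mathbb E\sum_{k\le n}G_k(w_k)\le B(n)$, where $B(n)=\tilde O(\sqrt{Dn}+HSD)$.*

*Proof.* Round all weights to a $1/K$-net $\mathcal W$ of $\Delta$ in $\ell_1$, with $|\mathcal W|\le(NK+1)^N$. Put $\iota=\ln(4SDK^2|\mathcal W|)$ and $\nu=\min\{1,\sqrt{D\iota/n}\}$. For each $(h,s,a)$, let $j$ be the larger of $1$ and its visit count, and set
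$$b=\nu+\frac{16H\iota}{\nu j},\qquad b'=\frac{4H^2S\iota}{j}.$$

Fix $w\in\mathcal W$. Let $V^*,Q^*$ be the optimal value functions for the reward $\langle w,r\rangle$, and let $P$ be the true transition operator. Let $\hat r$ and $\hat P$ be the empirical weighted reward and transitions, chosen arbitrarily at unvisited triples. With zero terminal values, define
$$\bar V_h(s)=\min\{H,\ \max_a(\hat r+b+\hat P\bar V_{h+1})\},\qquad Z_h(s)=\min\{H,\ 2b+b'+\hat PZ_{h+1}\}.$$
The policy $\pi$ takes the maximizing action, and $Z$ is evaluated at that action. Set
$$\hat U_k(w)=\bar V_1(s_1)/H,\qquad G_k(w)=Z_1(s_1)/H+\nu+1/K .$$

**Concentration.** We use the following form of Bernstein's inequality. If $|X-\mathbb EX|\le1/\tau$, then with probability at least $1-e^{-\iota}$, the mean of $j$ independent copies exceeds $\mathbb EX$ by at most $\tau\operatorname{Var}X+\iota/(\tau j)$.

On $[0,H]$, let $\psi_\pm(t)=t\pm\nu(t-t^2/(2H))$. Then $0\le\psi_-'\le1\le\psi_+'\le2$ and $|\psi_\pm(t)-t|\le\nu H/2$. Also,
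$$P\psi_\pm(V_{h+1}^*)=\psi_\pm(PV_{h+1}^*)\mp\frac\nu{2H}\operatorname{Var}_PV_{h+1}^* .$$
The observed weighted reward plus $\psi_\pm(V^*_{h+1}(s'))$ lies in $[0,3H]$ and has variance at most $1+8\operatorname{Var}_PV^*_{h+1}$. Taking $\tau=\nu/(16H)$ gives
$$\hat r+\hat P\psi_-(V^*_{h+1})\ge\psi_-(Q_h^*)-b,\qquad\hat r+\hat P\psi_+(V^*_{h+1})\le\psi_+(Q_h^*)+b .\tag{10}$$
Taking $\tau=1/(2H)$ for each next-state indicator gives, for every function $f$ with values in $[0,H]$,
$$\hat Pf\le(1+1/H)Pf+b',\qquad Pf\le(1+1/H)\hat Pf+b' .\tag{11}$$
By a union bound, (10) and (11) hold for all triples, counts and net weights with probability at least $1-1/K$. They hold trivially at unvisited triples.

**Certificates.** Backward induction with (10) gives $\bar V_h\ge\psi_-(V_h^*)$. Put $\kappa_h=(1+1/H)^{h-H-1}\in[1/e,1]$ and
$$E_h=\bar V_h-\psi_+(V_h^*)+\kappa_h(V_h^*-V_h^\pi).$$
Clearly $E_h\le H$. Let $\delta=V_h^*-Q_h^*\ge0$ at the chosen action. By (10) and (11), respectively,
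$$\bar V_h-\psi_+(V_h^*)\le-\delta+2b+\hat P\big(\bar V_{h+1}-\psi_+(V^*_{h+1})\big),$$
$$\kappa_h(V_h^*-V_h^\pi)\le\delta+b'+\kappa_{h+1}\hat P(V^*_{h+1}-V^\pi_{h+1}).$$
Adding these shows $E_h\le Z_h$ by induction. Consequently,
$$|\bar V_1-V_1^*|\le Z_1+\nu H,\qquad V_1^*-V_1^\pi\le e\,(Z_1+\nu H).$$
The term $1/K$ in $G_k$ covers the rounding of weights.

**Summation.** By (11), $Z_1(s_1)\le2e\,\mathbb E_\pi\sum_h(b+b')$. Along the observed trajectories, the sum of $1/j$ is at most $D(2+\ln K)$. The failure event contributes $O(1)$. Thus
$$\mathbb E\sum_kG_k(w_k)=O\big(\nu n+(\iota/\nu+HS\iota)\,D(2+\ln K)\big),$$
which has the claimed order. ∎

In particular, for any choice of weights,
$$\mathbb E\sum_{k\le n}\big(U(w_k)-\langle w_k,v^{\pi_k}\rangle\big)\le3B(n)+1 .\tag{12}$$

### C.2 Proof of Theorem 5

On $[\mu,1]^N$, the function $F=F_\alpha$ is $\alpha$-strongly concave and $\beta$-smooth, with $\beta=\alpha\mu^{-\alpha-1}$. Also $\|\nabla F\|_1\le N\mu^{-\alpha}$. Let $\delta_k=F(\phi)-F(\bar Y_k)$. Smoothness and concavity give
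$$k\delta_k\le(k-1)\delta_{k-1}+\langle\nabla F(\bar Y_{k-1}),\,\phi-Y_k\rangle+\frac{\beta N}{2k}.$$
The inner product has conditional expectation at most $N\mu^{-\alpha}(U(w_k)-\langle w_k,v^{\pi_k}\rangle)$. Summing and using (12) gives $\mathbb E\delta_K\le\tilde O(B(K)/K)$.

Let $\bar v=K^{-1}\sum_kv^{\pi_k}\in\mathcal C$. The vectors $Y_k-v^{\pi_k}$ are bounded martingale differences, so $\mathbb E\|\bar Y_K-\bar v\|_1\le N/\sqrt K$. Since $\phi$ maximizes $F$ over $\mathcal C$,
$$\frac\alpha2\,\mathbb E\|\phi-\bar v\|^2\le\mathbb E\big[F(\phi)-F(\bar v)\big]=\tilde O(B(K)/K).\tag{13}$$
Therefore $\mathbb E\,\mathsf{IReg}(K)=\tilde O(H\sqrt{KB(K)})$. For $K\ge H^4S^4A$, we have $B(K)=\tilde O(\sqrt{DK})$. ∎

### C.3 Proof of Theorem 6

**Lemma 12.** *For every bounded $U$, the limit $x(U)$ exists, and $f_U$ has a subgradient of norm at most $\rho$ there. For all bounded $U,U'$ and all integers $J\ge1$,*
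$$\|x(U)-x(U')\|\le\frac{8N\Lambda J^3}{\rho}\,\|U-U'\|_\infty+16\sqrt N\,2^{-J}.$$

*Proof.* Write $f=f_U$, $p_j=\operatorname{prox}_{\tau_jf}(x_j)$ and $g_j=(x_j-p_j)/\tau_j\in\partial f(p_j)$. Both $\operatorname{prox}$ and $\mathrm{Id}-\operatorname{prox}$ are nonexpansive. In particular, $\|x_{j+1}-p_j\|\le r_j$.

Since $p_j=\operatorname{prox}_{\tau f}(p_j+\tau g_j)$ for every $\tau>0$, we have $\|p_j-\operatorname{prox}_{\tau f}(p_j)\|\le\tau\|g_j\|$. It follows that
$$\|g_{j+1}\|\le\|g_j\|+\frac{r_j}{\tau_{j+1}}=\|g_j\|+\frac{\rho}{4(j+1)^2}.$$
As $\|g_0\|\le\sqrt N/\tau_0=\rho/2$, every $g_j$ has norm at most $\rho$. Hence $\|x_{j+1}-x_j\|\le2\rho\tau_j$. The sequence therefore converges, and $\|x_J-x(U)\|\le8\sqrt N\,2^{-J}$.

The $p_j$ have the same limit. The graph of $\partial f$ is closed, so any limit point of $(g_j)$ is the required subgradient.

For stability, recall that $\operatorname{prox}_{\tau f}=\mathrm{Id}-\tau\nabla e_\tau f$, where $e_\tau f(x)=\min_y\{f(y)+\|y-x\|^2/(2\tau)\}$ is continuously differentiable. The difference $\chi=e_\tau f_U-e_\tau f_{U'}$ has absolute value at most $\Lambda\|U-U'\|_\infty$. By the divergence theorem, with $\omega$ uniform on the unit sphere,
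$$\big\|\mathbb E\nabla\chi(x+r\xi)\big\|=\frac Nr\big\|\mathbb E[\chi(x+r\omega)\,\omega]\big\|\le\frac{N\Lambda}{r}\|U-U'\|_\infty .$$
So step $j$ of (1) increases the distance between the two sequences by at most $8N\Lambda(j+1)^2\|U-U'\|_\infty/\rho$. Sum over $j<J$ and add the two tails. ∎

**Fairness.** Let $U(w)=\max_{v\in\mathcal C}\langle w,v\rangle$. Let $x=x(U)$, and let $g$ be the subgradient from Lemma 12. Put
$$\Phi=F_\alpha+\langle g,\cdot\rangle,\qquad d(y)=\max_{w\in\Delta}[\langle w,y\rangle-U(w)]_+ .$$
Then $x$ maximizes $\Phi-\Lambda d$ over $[\mu,1]^N$. The partial derivatives of $\Phi$ lie in $[1/2,2\mu^{-\alpha}]$, and $d=0$ on $\mathcal C$.

By the minimax theorem, some $v\in\mathcal C$ satisfies $v\ge x-d(x)\mathbf 1$. Therefore
$$\Phi(x)-2N\mu^{-\alpha}d(x)\le\Phi(v)\le\Phi(x)-\Lambda d(x).$$
This forces $d(x)=0$. Then $v\ge x$ and $\Phi(v)=\Phi(x)$, so $v=x$. Thus $x$ belongs to $\mathcal C$ and maximizes $\Phi$ there.

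The first-order condition for this maximum is $(p,\alpha)$-proportional fairness with weights $1+g_ix_i^\alpha\in[1-\rho,1+\rho]$. Adding the first-order conditions for $x$ and $\phi^\alpha$, and using strong concavity, gives $\alpha\|x-\phi^\alpha\|^2\le\langle g,x-\phi^\alpha\rangle$. Hence $\|x-\phi^\alpha\|\le\rho/\alpha$.

**Regret.** By Lemma 11, the first two steps of Algorithm 2 give $\mathbb E\|\hat U-U\|_\infty\le B(n)/n+1/K$. Lemma 12 with $J=\lceil\log_2K\rceil$ then gives $\mathbb E\|\hat\phi-\phi\|=\tilde O(B(n)/n)$.

In step 3, the losses lie in $[-1,1]$. The standard pathwise bound for exponential weights is
$$\max_i\sum_{k>n}(\hat\phi_i-Y_{k,i})\le\sum_{k>n}\langle w_k,\hat\phi-Y_k\rangle+O\big(\sqrt{K\ln(2N)}\big).$$
Replacing $\hat\phi$ by $\phi$ on both sides costs at most $2K\|\hat\phi-\phi\|$. Replacing $Y_k$ by $v^{\pi_k}$ introduces martingales whose total expected absolute value is $O(N\sqrt K)$. Finally, $\langle w_k,\phi\rangle\le U(w_k)$, so (12) applies. Including the first $n$ episodes,
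$$\mathbb E\,\mathsf{IReg}(K)\le Hn+H\cdot\tilde O\big(KB(n)/n+B(K)\big).\tag{14}$$
For $n=\lceil D^{1/3}K^{2/3}\rceil$ and $K\ge H^4S^4A$, this is $\tilde O(HD^{1/3}K^{2/3})$. ∎

### C.4 Proof of Corollary 7

For $\phi^\alpha$, output the uniform mixture of the policies of Algorithm 1 and use (13).

For $\phi^{\alpha,\rho}$, run Algorithm 2 with $n=\lfloor K/2\rfloor$ and output the uniform mixture of the policies from step 3. The proof of (14), without the term $Hn$, bounds the expected shortfall by $\tilde O(B(K)/K)$.

For the lower bound, note that the proof of Theorem 1 uses only the gap function $g=0$. For this function, (3) holds for every algorithm. In Lemma 8, keep the sampling frequencies in the KL bound, but form $\bar a$ and $\bar b$ from the arm probabilities of $\hat\pi$. By (8), $\|\bar a-\bar b\|\le\varepsilon$ always, and the PAC requirement takes the place of (2). The rest of the proof is unchanged. It gives $\varepsilon\ge c(D/K)^{1/4}$ for $K\ge\max\{D,C\}$. An algorithm that uses fewer episodes can be padded to this length. ∎
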